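# A One-Round Proof of the Convergence Bound for Layer-wise Update Recycling in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLUAR saves communication in Federated Learning (FL) by applying old updates to some layers of a model. Kim, Kang and Lee derive its convergence bound from three lemmas, on model discrepancy, recycling noise and descent. We replace them with a triangle-inequality estimate and a single descent step, in which the squared norms of fresh updates pay for those of recycled ones. The proof covers every value of the staleness parameter $k$ in their analysis. It gives smaller constants, admits a larger learning rate, and removes the factor $1/(1-16\kappa)$. It also covers growing, unbounded staleness when $\kappa$ bounds the recycled share of the update as well as that of the gradient. We show that the bound is false if staleness may grow and only the share of the gradient is restricted.

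## 1 Introduction

Uploading model updates is a major cost in FL. The FedLUAR method of Kim, Kang and Lee [1] lowers this cost by skipping a few layers in each round and applying their previous updates again. The main theorem of [1] says that the method reaches a neighborhood of stationarity if the recycled layers carry a fraction $\kappa<1/16$ of the squared gradient norm.

The original proof treats recycling as additive noise. It expands this noise over clients and local steps in two different rounds, inserts the result into a FedAvg analysis, and unrolls a recursion for the client drift.

In this paper, we show that the noise never has to be expanded. The descent inequality already contains a favorable multiple of the squared norm of the fresh update. Keeping this term pays for a later reuse of that update, however long the delay. The only analytic tools needed are norm inequalities and the quadratic upper bound for smooth functions.

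The meaning of staleness needs care. The calculation in [1] uses one arbitrary lag $k$, and we prove the full bound in that setting. The accompanying text also lets $k$ grow during a run. For this case we prove an inequality that holds for every recycling rule and has one explicit remainder. We give conditions under which the remainder can be dropped, and an example showing that some such condition is necessary.

## 2 Related Work

**Analysis of FedLUAR** – The only earlier argument we know for this theorem is the one in [1]. It builds on the FedAvg analyses of Reddi et al. [2] and Yang et al. [3]. The algorithm, the assumptions and the parameter $\kappa$ are taken from [1]. We use no lemma from these papers.

**Inexact Gradient Descent** – Expanding the descent inequality with $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ is standard and already appears in [1, 3]. Ajalloeian and Stich [4] study SGD with biased gradients in general. Closest to our treatment of local training, Qiu et al. [5, Appendix D] view a FedAvg round as one inexact step and bound the drift by triangle inequalities. Bounding the drift by a small multiple of itself is also familiar from the analysis of random reshuffling [6].

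**Reuse of Stale Updates** – LAG [7], MIFA [8] and LBGM [9] all reuse old client updates. The idea of charging stale terms to earlier descent appears in the Lyapunov analysis of LAG. When the whole gradient is delayed, standard guarantees use a learning rate that shrinks with the delay [10]. Our contribution is to observe that, for $\kappa\le 1/16$, comparing the norms of the old and new updates is enough.

## 3 Method

This section explains the idea, fixes the model, and states the results.

### 3.1 Motivation

Recycling changes the update only on the recycled layers. Its first-order effect on the loss is therefore an inner product with the part of the gradient on those layers. If $\kappa\le1/16$, that part has at most a quarter of the gradient's norm. Cauchy–Schwarz then bounds the damage even when the old update points in the worst direction, so the age of the update plays no role.

### 3.2 Layer-wise Update Recycling

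**Local Training** – The objective is $F=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$, and $\mathbf x_0$ is fixed. As in the analysis of [1], all $m$ clients participate. In round $t$, client $i$ starts at $\mathbf x^i_{t,0}=\mathbf x_t$ and takes $\tau$ steps
$$
\mathbf x^i_{t,j+1}=\mathbf x^i_{t,j}-\eta g^i_{t,j},\qquad g^i_{t,j}=\nabla f(\mathbf x^i_{t,j},\xi^i_{t,j}),
$$
each with a fresh sample. The normalized fresh update is
$$
G_t=\frac1{m\tau}\sum_{i=1}^m\sum_{j=0}^{\tau-1}g^i_{t,j}.
$$

**Recycling Rules** – Let $P_t$ be the coordinate projection onto the layers recycled in round $t$. The server sets
$$
\mathbf x_{t+1}=\mathbf x_t-\eta\tau\,v_t,\qquad v_t=(I-P_t)G_t+r_t,\qquad r_t=P_tr_t. \tag{1}
$$
A *recycling rule* is any choice of $P_t$ and of a square-integrable recycled vector $r_t$. It may be random and adaptive. FedLUAR uses $P_0=0$ and
$$
r_t=P_tv_{t-1}\qquad(t\ge1). \tag{2}
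$$
It samples $\delta$ layers to recycle, weighting each by its parameter norm divided by its update norm.

**Staleness Model** – Equation (6) of [1] writes the recycling noise as $\tau P_t(G_{t-k}-G_t)$. In our notation,
$$
r_t=P_tG_{t-k}, \tag{3}
$$
where we put $G_s=0$ for $s<0$. The proof in [1] shifts sums over $t$ by $k$, and so treats $k$ as an arbitrary fixed lag. Rule (2) has this form, with $k=1$, when no layer is selected twice in a row. Section 4 treats varying staleness.

### 3.3 Theoretical Analysis

We keep the assumptions and their numbering from [1].

**Assumption 1.** *(Smoothness) Every $\nabla F_i$ is $\mathcal L$-Lipschitz.*

**Assumption 2.** *(Unbiasedness) $\mathbb E_{\xi_i}\nabla f(\mathbf x,\xi_i)=\nabla F_i(\mathbf x)$ for all $i$ and $\mathbf x$.*

**Assumption 3.** *(Variance bounds) For all $i$ and $\mathbf x$,*
$$
\mathbb E_{\xi_i}\|\nabla f(\mathbf x,\xi_i)-\nabla F_i(\mathbf x)\|^2\le\sigma_L^2,\qquad \|\nabla F_i(\mathbf x)-\nabla F(\mathbf x)\|^2\le\sigma_G^2 .
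$$

**Recycled Share** – In [1], $\kappa$ is the ratio $\|P_t\nabla F(\mathbf x_t)\|^2/\|\nabla F(\mathbf x_t)\|^2$. We need only the weaker property
$$
\mathbb E\|P_t\nabla F(\mathbf x_t)\|^2\le\kappa\,\mathbb E\|\nabla F(\mathbf x_t)\|^2\qquad(0\le t<T). \tag{4}
$$

Write $\varepsilon=\mathcal L\eta\tau$. The next three statements are proved in Appendix A.1.

**Lemma 1.** *(fresh update) Under Assumptions 1 and 3, if $\varepsilon\le1/8$, then*
$$
\mathbb E\|G_t-\nabla F(\mathbf x_t)\|^2\le6\left(\sigma_L^2+\varepsilon^2\sigma_G^2+\varepsilon^2\,\mathbb E\|G_t\|^2\right).
$$

**Theorem 2.** *Under Assumptions 1 and 3, if $\varepsilon\le1/8$, then every recycling rule satisfying (4) with $\kappa\le1/16$ obeys*
$$
\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{4}{\eta\tau}\big(F(\mathbf x_0)-\mathbb EF(\mathbf x_T)\big)+12T\sigma_L^2+12T\mathcal L^2\eta^2\tau^2\sigma_G^2+W_T, \tag{5}
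$$
*where $W_T=\sum_{t=0}^{T-1}\mathbb E\big[\|r_t\|^2-\|G_t\|^2\big]$. Under (3), $W_T\le0$ for every $k$.*

**Corollary 3.** *(Theorem 2 of [1]) Under Assumptions 1–3, let $\kappa<1/16$ and $\eta\le\frac{1-16\kappa}{6\sqrt{30}\,\mathcal L\tau}$. Under (3) with any $k$, and more generally whenever $W_T\le0$,*
$$
\begin{aligned}
\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le{}&\frac{4}{(1-16\kappa)\eta\tau}\big(F(\mathbf x_0)-\mathbb EF(\mathbf x_T)\big)\\
&+\frac{4T}{1-16\kappa}\Big(\frac{\mathcal L\eta}{m}+4+9\mathcal L^2\Big)\sigma_L^2+\frac{1080\,T\mathcal L^2\eta^2\tau^2}{1-16\kappa}\sigma_G^2 .
\end{aligned} \tag{6}
$$

**Remark 1.** *Assumption 2 is never used. The target bound (6) has a $\sigma_L^2$ term that does not shrink with $\eta$, so the proof needs no cancellation between sampling errors. Like (6), our bound guarantees only a neighborhood of stationarity.*

**Remark 2.** *The framework lemma of [1] contains the term $16T\sigma_G^2/(1-16\kappa)$, which the final calculation there drops without justification. That term comes from splitting the recycled update over clients. We keep the update whole, and so obtain the $O(\eta^2)$ heterogeneity term stated in (6).*

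## 4 Comparisons and Extensions

Nothing in this section is needed for the results above.

### 4.1 Comparative Study

| | Analysis in [1] | This paper |
|---|---|---|
| Client drift | Unrolled recursion | One linear inequality |
| Recycling noise | Expanded over clients, steps and two rounds | One use of Cauchy–Schwarz |
| Unbiasedness and independence across clients | Used | Not used |
| Largest $\mathcal L\eta\tau$ | $(1-16\kappa)/(6\sqrt{30})$ | $1/8$ |
| Coefficient of $T\sigma_L^2$ | More than $16/(1-16\kappa)$ | $12$ |
| Coefficient of $T\varepsilon^2\sigma_G^2$ | $1080/(1-16\kappa)$ | $12$ |

### 4.2 Staleness Analysis

To apply Corollary 3 with varying staleness, it suffices to check the sign of $W_T$.

**Proposition 4.** *(varying staleness) Each of the following implies $W_T\le0$.*

*(a) Every recycled layer of $r_t$ is copied from some $G_s$ with $s<t$, and no layer of any $G_s$ is copied twice. The lags may depend on the round, the layer and the history.*

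*(b) We have $r_0=0$ and $\mathbb E\|r_t\|^2\le\frac12\mathbb E\|w_t\|^2$ for $1\le t<T$, where $(w_t)$ is one of the sequences $(G_t)$, $(v_t)$, $(v_{t-1})$.*

*(c) Rule (2) is used and, given the earlier rounds, each layer is selected with probability at most $1/2$.*

Cases (b) and (c) apply to FedLUAR itself and put no limit on consecutive reuses. Case (b) also matches a second description of $\kappa$ in [1]. At the end of the proof of the noise lemma, $\kappa$ is described as the size of the recycled update relative to the full update. If $\kappa<1/16$ bounds this ratio as well as the gradient ratio, then (b) holds, and (6) follows with no assumption on staleness.

### 4.3 Ablation Study

We finally remove all control on the recycled vector and keep only the gradient ratio.

**Proposition 5.** *(unrestricted reuse) There are a convex quadratic objective, an initial point and a horizon $T$ for which FedLUAR, with its own sampling rule, violates (6). In this example Assumptions 1–3 hold, the learning rate is admissible, and $\|P_t\nabla F(\mathbf x_t)\|^2\le\frac1{32}\|\nabla F(\mathbf x_t)\|^2$ on every run.*

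Hence this broadest reading of the theorem in [1] cannot be proved. The step of the original argument that fails is $\sum_ta_{t-k}\le\sum_ta_t$ for nonnegative $a_t$. When $k$ grows with $t$, the left side can count one term many times. If no index is repeated, the step is valid, and Proposition 4(a) applies.

## 5 Conclusion

The convergence bound for layer-wise recycling follows from one descent step that retains the squared norm of the fresh update. This gives a shorter proof and a stronger bound. It also shows that the recycled updates need to be controlled only through their total squared norm, whatever their age.

## References

[1] J. Kim, S. Kang, S. Lee. Layer-wise update aggregation with recycling for communication-efficient federated learning. NeurIPS, 2025. arXiv:2503.11146.

[2] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[3] H. Yang, M. Fang, J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. ICLR, 2021.

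[4] A. Ajalloeian, S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[5] J. Qiu, B. Ma, X. Li, A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.

[6] K. Mishchenko, A. Khaled, P. Richtárik. Random reshuffling: simple analysis with vast improvements. NeurIPS, 2020.

[7] T. Chen, G. B. Giannakis, T. Sun, W. Yin. LAG: lazily aggregated gradient for communication-efficient distributed learning. NeurIPS, 2018. arXiv:1805.09965.

[8] X. Gu, K. Huang, J. Zhang, L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021. arXiv:2106.04159.

[9] S. S. Azam, S. Hosseinalipour, Q. Qiu, C. Brinton. Recycling model updates in federated learning: are gradient subspaces low-rank? ICLR, 2022. arXiv:2202.00280.

[10] S. U. Stich, S. P. Karimireddy. The error-feedback framework: better rates for SGD with delayed gradients and compressed communication. arXiv:1909.05350.

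## A Appendix

Section A.1 contains the entire proof of the main result. Section A.2 proves the two propositions of Section 4.

We write $\nabla_t=\nabla F(\mathbf x_t)$ and use the norm $|Z|=(\mathbb E\|Z\|^2)^{1/2}$ on random vectors. By induction, Assumptions 1 and 3 make this norm finite for all iterates and gradients. The two summands of $v_t$ in (1) are orthogonal, so
$$
|v_t|^2\le|G_t|^2+|r_t|^2. \tag{7}
$$

### A.1 Theoretical Analysis

**Proof of Lemma 1.** Let $e=\max_{i,j}|g^i_{t,j}-\nabla F_i(\mathbf x_t)|$. Averaging over $i$ and $j$ gives $|G_t-\nabla_t|\le e$. The triangle inequality along $g^i_{t,j},\ \nabla F_i(\mathbf x_t),\ \nabla_t,\ G_t$ then gives
$$
|g^i_{t,j}|\le 2e+\sigma_G+|G_t|.
$$
Each $\mathbf x_t-\mathbf x^i_{t,j}$ is $\eta$ times a sum of at most $\tau$ such gradients. Hence, by Assumptions 3 and 1,
$$
e\le\sigma_L+\mathcal L\max_{i,j}|\mathbf x^i_{t,j}-\mathbf x_t|\le\sigma_L+\varepsilon\,(2e+\sigma_G+|G_t|).
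$$
Since $2\varepsilon\le\frac14$, we get $e\le\frac43(\sigma_L+\varepsilon\sigma_G+\varepsilon|G_t|)$. Square this, using $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\frac{16}{3}\le6$. ∎

**Proof of Theorem 2.** By (1), $v_t=G_t+P_t(r_t-G_t)$. The smoothness bound $F(\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y-\mathbf x\rangle+\frac{\mathcal L}2\|\mathbf y-\mathbf x\|^2$ therefore gives
$$
\frac4{\eta\tau}\,\mathbb E\big[F(\mathbf x_t)-F(\mathbf x_{t+1})\big]\ge4\,\mathbb E\langle\nabla_t,G_t\rangle+4\,\mathbb E\langle P_t\nabla_t,r_t-G_t\rangle-2\varepsilon|v_t|^2 .
$$
We expand the first term. For the second we use Cauchy–Schwarz and $|P_t\nabla_t|\le\frac14|\nabla_t|$, which follows from (4). For the third we use (7). Thus
$$
\begin{aligned}
4\,\mathbb E\langle\nabla_t,G_t\rangle&=2|\nabla_t|^2+2|G_t|^2-2|G_t-\nabla_t|^2,\\
4\,\mathbb E\langle P_t\nabla_t,r_t-G_t\rangle&\ge-|\nabla_t|\,(|G_t|+|r_t|)\ge-|\nabla_t|^2-\tfrac12|G_t|^2-\tfrac12|r_t|^2,\\
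-2\varepsilon|v_t|^2&\ge-\tfrac14|G_t|^2-\tfrac14|r_t|^2 .
\end{aligned}
$$
By Lemma 1 and $12\varepsilon^2\le\frac14$, we have $2|G_t-\nabla_t|^2\le12(\sigma_L^2+\varepsilon^2\sigma_G^2)+\frac14|G_t|^2$. Adding the three lines gives
$$
\frac4{\eta\tau}\,\mathbb E\big[F(\mathbf x_t)-F(\mathbf x_{t+1})\big]\ge|\nabla_t|^2+|G_t|^2-|r_t|^2-12(\sigma_L^2+\varepsilon^2\sigma_G^2).
$$
Summing over $t<T$ proves (5). Under (3),
$$
\sum_{t<T}|r_t|^2\le\sum_{t<T}|G_{t-k}|^2\le\sum_{t<T}|G_t|^2,
$$
so $W_T\le0$. ∎

**Proof of Corollary 3.** Here $\varepsilon\le1/(6\sqrt{30})<1/8$, so (5) holds with $W_T$ deleted. Increase the first coefficient $12$ to $4(\mathcal L\eta/m+4+9\mathcal L^2)$ and the second to $1080$. The resulting right-hand side is nonnegative, because it bounds a sum of squares. Dividing it by $1-16\kappa\in(0,1]$ cannot decrease it, and gives (6). ∎

### A.2 Extra Results

**Proof of Proposition 4.** In case (a), split the squared norms by layer. Each nonzero term of $\sum_{t<T}\|r_t\|^2$ is a distinct term of $\sum_{s<T}\|G_s\|^2$, so $W_T\le0$.

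In case (b), inequality (7) shows that each choice of $(w_t)$ gives
$$
\sum_{t<T}|r_t|^2\le\frac12\sum_{t<T}\big(|G_t|^2+|r_t|^2\big),
$$
which is equivalent to $W_T\le0$.

In case (c), $v_{t-1}$ is determined by the earlier rounds. Conditioning on them gives $|P_tv_{t-1}|^2\le\frac12|v_{t-1}|^2$, so (b) applies. ∎

**Proof of Proposition 5.** Take $32$ scalar layers, $m=\tau=\delta=1$ and exact gradients. With $M$ to be chosen later, let $\mathbf x_0=(M,2,\dots,2)$ and
$$
F(\mathbf x)=16\,z(\mathbf x)^2,\qquad z(\mathbf x)=1+\frac1{32}\sum_{l=1}^{32}(x_l-x_{0,l}).
$$
Every partial derivative equals $z(\mathbf x)$. Thus $\mathcal L=1$, and $\kappa=1/32$ whichever layer is recycled. Assumption 3 holds with $\sigma_L=\sigma_G=10^{-3}$. The learning rate $\eta=1/124$ is below the permitted $1/(12\sqrt{30})$. Since $F(\mathbf x_0)=16$ and $F\ge0$, the right-hand side of (6) is at most
$$
15872+10^{-3}\,T\qquad\text{for every }M. \tag{8}
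$$

Let $A$ be the event that layer $1$ is recycled in all rounds $1,\dots,T-1$. Along this trajectory $x_{t,1}=M-\eta t$, and $z_t=z(\mathbf x_t)$ satisfies $z_0=1$ and $z_{t+1}=z_t-\frac{\eta}{32}(1+31z_t)$. Therefore
$$
z_t=\frac{32\,(127/128)^t-1}{31}.
$$
These numbers lie in $[-1,1]$, are never zero, and tend to $-1/31$.

Fix $T$. Along the same trajectory, layers $2,\dots,32$ have nonzero updates $-\eta z_t$, so their sampling weights are finite and independent of $M$. The weight of layer $1$ is at least $(M-\eta T)/\eta$, whether its score is frozen or recomputed during recycling. Each of the $T-1$ conditional probabilities of selecting layer $1$ thus tends to $1$ as $M\to\infty$.

Choose $M=M(T)$ so that $\Pr(A)\ge\frac12$. Then
$$
\sum_{t<T}\mathbb E\|\nabla F(\mathbf x_t)\|^2\ge\frac12\sum_{t<T}32z_t^2=\Big(\frac{16}{961}+o(1)\Big)T\qquad(T\to\infty).
$$
Since $16/961>10^{-3}$, this exceeds (8) for all large $T$. ∎
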